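# VRAda Revisited: A Short Convergence Proof and the Range in Which It Holds

Claude

*Autonomous unpublished manuscript*

## Abstract

VRAda is a variance-reduced adaptive method for stochastic minimax optimization with two step-size constants $\gamma\le\lambda$. Its main theorem claims the rate $O(T^{-1/3})$ on non-convex-strongly-concave problems for every choice of these constants. That claim is false: we give a noiseless counterexample whenever $\gamma/\lambda\ge 9\kappa^{-2/3}$, where $\kappa$ is the condition number. We give a short, self-contained proof of the rate, for the unchanged algorithm, whenever $\gamma/\lambda\le\frac13\kappa^{-2/3}$. Up to an absolute constant, this is the whole range in which the theorem is true. The method also covers Polyak–Łojasiewicz objectives. Finally, one extra entry in the maximum defining the primal step size restores the rate for all $\gamma\le\lambda$, with no logarithmic loss.

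## 1 Introduction

We study the stochastic minimax problem

$$\min_{x\in\mathbb R^{d_1}}\max_{y\in\mathcal Y} f(x,y)=\mathbb E_{\xi\sim\mathcal D}[F(x,y;\xi)],\tag{1}$$

with $\mathcal Y\subseteq\mathbb R^{d_2}$ closed and convex. The objective may be non-convex in $x$. In $y$, it is either strongly concave (NC-SC) or satisfies the Polyak–Łojasiewicz inequality (NC-PL).

The paper introducing VRAda, cited below as [V], states that in both settings

$$\frac1T\,\mathbb E\sum_{t=1}^T\big(\|\nabla_xf(x_t,y_t)\|+\|\nabla_yf(x_t,y_t)\|\big)=O(T^{-1/3})\tag{2}$$

for arbitrary constants $0<\gamma\le\lambda$. Its NC-SC argument uses six intermediate lemmas, a stopping time, a recursion tracking the inner maximizer, and four cases.

**We do not prove that statement as printed, because it is false.** We prove the following instead.

- For unchanged VRAda, (2) holds in the NC-SC setting if $\gamma/\lambda\le\frac13\kappa^{-2/3}$ (Theorem 1). The proof consists of one error recursion and two deterministic inequalities. It needs no stopping time, no tracking of the maximizer, and no four-way split. Theorem 2 is the NC-PL counterpart.
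- If $\gamma/\lambda\ge9\kappa^{-2/3}$, the left side of (2) need not tend to zero (Theorem 4). So every fixed pair $\gamma\le\lambda$ fails on some problem.
- After a one-term change to the primal step size, (2) holds in both settings for all $\gamma\le\lambda$ (Theorem 3). This is the parameter-agnostic guarantee sought in [V].

## 2 Related Work

**Time-Scale Separation.** Gradient descent ascent is known to need a problem-dependent step-size ratio. H. Li et al. (2022) identify the order $1/\kappa$ for local convergence in the NC-SC setting. Ha (2026) proves that the order $1/\kappa^2$ is necessary in the NC-PL setting. Yang et al. (2022) show divergence when each player uses its own adaptive step size. These negative results do not cover the coupled ratio used by VRAda.

**Parameter-Agnostic Algorithms.** TiAda (X. Li et al., 2022) introduced the maximum in the primal step size and separates the time scales through unequal exponents. VRAda keeps the maximum but uses equal exponents. Later variance-reduced methods include AdaFM, described in Li & Huang (2026), and those authors' AdaVRSGDA. The latter attains $\widetilde O(\epsilon^{-3})$ by a Lyapunov analysis, without bounded gradients or an upper bound on the primal function. It combines unequal exponents with the switching rule of Ada-STORM (Jiang et al., 2024). Our modified step size draws on the same two ideas. We keep the boundedness assumptions of [V] and lose no logarithm.

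**Proof Techniques.** The estimator is that of STORM (Cutkosky & Orabona, 2019). The error recursion, the path-length bound in (7), and summation by parts against inverse step sizes follow STORM+ (Levy et al., 2021). We replace its stopping time by an offset resembling the one in STORM's step size, used here only in the analysis. Inequality (10) is the usual monotonicity argument for saddle functions (Rockafellar, 1970). Squared gradient norms have served as minimax potentials before, for example in Ma et al. (2026).

## 3 The Algorithm

### 3.1 Proof Challenges

An analysis must handle a random momentum parameter, the mutual dependence of estimation errors and gradients, and the separation of time scales. Lemma 2 deals with the first two by reducing (2) to an inequality on each sample path.

The third is where the proof in [V] breaks. The first inequality of its equation (62) contains the term $\frac{3\kappa^3L\gamma^2}{2\lambda^2}\mathbb E\sum_t\|v_t\|^2$, which is missing from the second. This term has the same order as the quantity being bounded, and Theorem 4 shows that the gap cannot be closed.

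### 3.2 Algorithm Description

Write $z_t=(x_t,y_t)$, with $y_1\in\mathcal Y$. At step $t$, draw fresh samples $\xi_t^x,\xi_t^y\sim\mathcal D$ and put

$$g_t=(g_t^x,g_t^y)=\big(\nabla_xF(z_t;\xi^x_t),\nabla_yF(z_t;\xi^y_t)\big).$$

Let $g_t'$ be the same expression at $z_{t-1}$, with the same samples. The momentum parameter is defined by

$$m_t=\max\{\|g_t^x\|^2,\|g_t^y\|^2\},\qquad s_t=1+\sum_{i\le t}m_i,\qquad B_t=\frac1{\beta_{t+1}}=s_t^{2/3}.$$

The estimator $u_t=(v_t,w_t)$ is given by $u_1=g_1$ and $u_t=g_t+(1-\beta_t)(u_{t-1}-g_t')$. Set

$$\alpha_t^x=\sum_{i\le t}B_i\|v_i\|^2,\qquad \alpha_t^y=\sum_{i\le t}B_i\|w_i\|^2,\qquad \alpha_t=\max\{\alpha_t^x,\alpha_t^y\}.$$

VRAda performs the update

$$x_{t+1}=x_t-\eta_t^xv_t,\qquad y_{t+1}=y_t+\eta_t^yw_t,\qquad \eta_t^x=\frac{\gamma}{\alpha_t^{1/3}},\qquad \eta_t^y=\frac{\lambda}{(\alpha_t^y)^{1/3}}.\tag{3}$$

This is defined only if $w_1\ne0$, which we assume. No upper bound below depends on $\|w_1\|$. We write

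$$\rho=\gamma/\lambda\le1,\qquad r_t=\eta_t^x/\eta_t^y\le\rho,\qquad e_t=u_t-\nabla f(z_t).$$

## 4 Theoretical Analysis

Let $\Phi(x)=\max_{y\in\mathcal Y}f(x,y)$.

**Assumption 1 (Smoothness).** On $\mathbb R^{d_1}\times\mathcal Y$, the gradient $\nabla f=\mathbb E\nabla F$ is $L$-Lipschitz, and $\mathbb E\|\nabla F(z;\xi)-\nabla F(z';\xi)\|^2\le\bar L^2\|z-z'\|^2$.

**Assumption 2 (Bounded Gradient).** For all $t$ and $\xi$, both $\|\nabla_xF(z_t;\xi)\|$ and $\|\nabla_yF(z_t;\xi)\|$ are at most $G$.

**Assumption 3 (Primal Function).** For every $x$, we have $|\Phi(x)|\le\Phi_*$, and the maximum is attained at an interior point $y^*(x)$ of $\mathcal Y$.

**Assumption 4 (Feasibility).** The iterates $y_t$ lie in $\mathcal Y$.

**Remark 1.** Three of these conditions are used in [V] without being listed there.

- Its bound on the terms $Z_t$ needs smoothness of the sampled gradients.
- Its equation (31) discards a final function value, which needs a lower bound. Some such bound is necessary: for $f=-\sqrt{1+x^2}-y^2$ and $x_1=1$, we have $|\nabla_xf(z_t)|\ge1/\sqrt2$ for all $t$.
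- It applies hypotheses stated on $\mathcal Y$ to unprojected iterates, which needs feasibility. Theorem 3(b) removes this condition.

Our counterexample satisfies all three. Conversely, we need no separate variance assumption, and we bound gradients only at the iterates, so $\mathcal Y=\mathbb R^{d_2}$ is allowed.

Constants in $O(\cdot)$ are deterministic. They depend only on $L,\bar L,G,\Phi_*,\gamma,\lambda$ and the constant $\mu$ below. We put $\kappa=L/\mu$.

### 4.1 Analysis of the NC-SC Setting

**Assumption 5 (Strong Concavity).** For every $x$, the function $f(x,\cdot)$ is $\mu$-strongly concave on $\mathcal Y$.

**Theorem 1.** *Under Assumptions 1–5, if $\gamma/\lambda\le\frac13\kappa^{-2/3}$, then VRAda satisfies*

$$\mathbb E\sum_{t=1}^T\|\nabla f(z_t)\|^2=O(T^{1/3}).\tag{4}$$

*By Cauchy–Schwarz, it therefore satisfies (2).*

The proof, in Appendix B, shows that on every sample path and for every $n$,

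$$\alpha_n=O(N_n),\qquad\text{where } N_n=s_n+\sum_{t\le n}B_t\|e_t\|^2.\tag{5}$$

The idea is as follows. If $\alpha_n$ were much larger than $N_n$, boundedness of $f$ would force a lower bound on $\alpha_n^y/\alpha_n$. Strong concavity would force an upper bound on the same ratio. In the stated range of $\gamma/\lambda$, the two are incompatible.

**Remark 2.** Each step uses two samples, so (2) gives sample complexity $O(\epsilon^{-3})$ for an $\epsilon$-stationary point.

### 4.2 Analysis of the NC-PL Setting

**Assumption 6 (PL Condition).** On $\mathbb R^{d_1}\times\mathcal Y$, we have $\|\nabla_yf(x,y)\|^2\ge2\mu(\Phi(x)-f(x,y))$.

Assumption 5 implies Assumption 6, by maximizing the quadratic upper bound on $f(x,\cdot)$.

**Theorem 2.** *Under Assumptions 1–4 and 6, if $\gamma/\lambda\le\frac13(\kappa+1)^{-4/3}$, then VRAda satisfies (4) and (2).*

### 4.3 Analysis of a Parameter-Agnostic Variant

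Replace the primal step size in (3) by

$$\eta_t^x=\frac{\gamma}{\max\{\alpha_t^x,\ \alpha_t^y,\ \alpha_t^2/s_t\}^{1/3}}.\tag{6}$$

This rule uses neither problem constants nor the horizon. It agrees with VRAda whenever $\alpha_t\le s_t$.

**Theorem 3.** *With the step size (6), the bounds (4) and (2) hold for all $0<\gamma\le\lambda$ in each of the following cases:*

*(a) Assumptions 1–4 hold, together with Assumption 5 or 6.*

*(b) Assumptions 1–3 and 5 hold, and the dual update is projected: $y_{t+1}=\Pi_{\mathcal Y}(y_t+\eta_t^yw_t)$.*

## 5 A Test Function

Identify $\mathbb R^2$ with $\mathbb C$, and consider

$$f(x,y)=-\frac\mu2\,|y-e^{ikx}|^2,\qquad x\in\mathbb R,\qquad \mathcal Y=\{|y|\le2\}.$$

The dual variable chases a point that the primal variable moves around the unit circle. For large $k$, the point keeps escaping.

**Theorem 4.** *Let $9\kappa^{-2/3}\le\gamma/\lambda\le1$ and $k=\sqrt{\kappa/3}$. Run VRAda on this function with exact gradients from $(x_1,y_1)=(0,i)$. For all sufficiently small $\mu>0$, Assumptions 1–6 hold with $L=\kappa\mu$, the gradient is bounded on $\mathbb R\times\mathcal Y$, and*

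$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|\nabla_yf(z_t)\|\ge\frac\mu2 .$$

This refutes Theorems 1 and 2 of [V] as stated. For the choice $\gamma=\lambda=1$ mentioned there, $\kappa=27$ suffices.

## 6 Conclusion

In the NC-SC setting, the rate of VRAda follows from one error recursion and two pathwise inequalities. It requires $\gamma/\lambda$ to be at most of order $\kappa^{-2/3}$, and the step size (6) removes this requirement. Our sufficient and necessary thresholds differ by a factor of 27. We do not claim that the exponent $4/3$ in Theorem 2 is sharp.

## A Useful Lemmas

We write $\Delta h_t=h_{t+1}-h_t$ and $(p_t,q_t)=(\nabla_xf(z_t),\nabla_yf(z_t))$. The following facts are classical.

**Lemma 1.** *Let sums run over $1\le t\le n$.*

*(a) If $d_t\ge0$ and $0<a<1$, then $\sum d_t\big/\big(\sum_{i\le t}d_i\big)^a\le\frac1{1-a}\big(\sum d_t\big)^{1-a}$, where $0/0=0$.*

*(b) If $\omega_t\ge0$, $\omega_0=0$ and $|h_t|\le H$ for all $t$, then $|\sum\omega_t\Delta h_t|\le2H\sum(\omega_t-\omega_{t-1})_+$. For nondecreasing weights, the bound is $2H\omega_n$.*

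*(c) If $\omega_t\ge0$ is nonincreasing and all partial sums $D_t=d_1+\dots+d_t$ are at most $K$, then $\sum\omega_td_t\le K\omega_1$.*

*Proof.* For (a), compare the sum with $\int s^{-a}\,ds$. For (b), the sum equals $\omega_nh_{n+1}-\sum(\omega_t-\omega_{t-1})h_t$, and $\omega_n+\sum|\omega_t-\omega_{t-1}|=2\sum(\omega_t-\omega_{t-1})_+$. For (c), the sum equals $\omega_nD_n+\sum_{t<n}(\omega_t-\omega_{t+1})D_t$. ∎

Part (a) gives

$$\sum_{t\le n}\frac{m_t}{B_t}\le3s_n^{1/3},\qquad \sum_{t\le n}B_t\|\Delta z_t\|^2\le3(\gamma^2+\lambda^2)\,\alpha_n^{1/3}.\tag{7}$$

## B Analysis of Theorem 1

### B.1 Intermediate Lemmas of Theorem 1

**Lemma 2.** *Under Assumptions 1, 2 and 4, the pathwise bound (5) implies (4).*

*Proof.* Let $S=\sum_{t\le T}\|u_t\|^2$ and $E=\sum_{t\le T}\|e_t\|^2$. For fixed $T$, both are bounded random variables by Assumption 2. Also $s_T\le1+G^2T$.

With $\beta_1=1$, $e_0=0$ and $z_0=z_1$, the estimator satisfies

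$$e_t=(1-\beta_t)e_{t-1}+\chi_t-\mathbb E_{t-1}\chi_t,\qquad \chi_t=\beta_tg_t+(1-\beta_t)(g_t-g_t').$$

Here $\mathbb E_{t-1}$ conditions on the samples before step $t$, which determine $\beta_t$ and $z_t$. Hence

$$\mathbb E_{t-1}\|e_t\|^2\le(1-\beta_t)\|e_{t-1}\|^2+4\beta_t^2\,\mathbb E_{t-1}m_t+2\bar L^2\|\Delta z_{t-1}\|^2 .$$

Multiply by $c_t=(G^6+s_{t-1})^{2/3}$, which is also known before step $t$. We have $1\le c_t\beta_t\le(1+G^6)^{2/3}$, and concavity gives $c_{t+1}-c_t\le\frac23m_t/G^2\le\frac23$. Thus $c_{t+1}(1-\beta_{t+1})\le c_t-\frac13$. Taking expectations and summing over $t\le T+1$ yields

$$\tfrac13\,\mathbb EE=O\Big(\mathbb E\sum_{t\le T+1}\beta_tm_t+\mathbb E\sum_{t\le T}B_t\|\Delta z_t\|^2\Big)=O\big(T^{1/3}+T^{2/9}(\mathbb ES)^{1/3}\big).\tag{8}$$

The last step uses $\beta_t\le(1+G^2)/B_t$, then (7), $\alpha_T\le B_TS$, and Jensen's inequality.

By (5), there is a constant $C$ such that all partial sums of $B_t\|u_t\|^2-C(m_t+B_t\|e_t\|^2)$ are at most $C$. Lemma 1(c) with weights $1/B_t$, followed by (7), gives

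$$S\le C\,(1+3s_T^{1/3}+E).$$

Together with (8), this gives $\mathbb ES=O(T^{1/3}+T^{2/9}(\mathbb ES)^{1/3})$. Therefore $\mathbb ES$, and then $\mathbb EE$, are $O(T^{1/3})$. Finally, $\sum_{t\le T}\|\nabla f(z_t)\|^2\le2S+2E$. ∎

It remains to prove (5). Fix a sample path and an index $n$. In the rest of Appendices B–D, sums run over $t\le n$, and $\alpha,\alpha^x,\alpha^y,N$ denote values at time $n$. We may assume $\alpha\ge N$. Put

$$\theta=(\alpha^y/\alpha)^{1/3}\le1,\qquad R=N^{1/3}\alpha^{2/3}.$$

Then **(5) says that $R/\alpha$ is at least a positive constant.** Since $1\le N\le\alpha$, each of $N$, $N^{2/3}\alpha^{1/3}$, $\sqrt{N\alpha}$ and $\alpha^{2/3}$ is at most $R$. Define

$$\omega_t^x=B_t/\eta_t^x,\qquad \omega_t^y=B_t/\eta_t^y,\qquad \delta_t=\|\Delta z_t\|\big(\|e_t\|+\|\Delta z_t\|\big).$$

**Lemma 3.** *Under Assumptions 1–4 and 6, for each of the nondecreasing sequences $\omega=\omega^x$ and $\omega=\omega^y$,*

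$$\omega_n=O(R),\qquad \sum\omega_t\delta_t=O(R),\qquad \Big|\sum\omega_t\langle u_t,\Delta z_t\rangle\Big|=O(R).$$

*Proof.* We have $\omega_t=O(B_t\alpha^{1/3})$ and $B_n\le N^{2/3}$, which gives the first bound. Cauchy–Schwarz and (7) give $\sum B_t\delta_t=O(N^{1/2}\alpha^{1/6}+\alpha^{1/3})$, which gives the second.

By smoothness, $\langle u_t,\Delta z_t\rangle=\Delta f(z_t)+O(\delta_t)$. The values $f(z_t)$ are bounded, since $\Phi(x_t)-G^2/(2\mu)\le f(z_t)\le\Phi(x_t)$. Lemma 1(b) now gives the third bound. ∎

### B.2 Proof of Theorem 1

Recall that $r_t=\rho\,(\alpha_t^y/\alpha_t)^{1/3}$.

**Bounding $\theta$ from below.** We have $\omega_t^x\langle u_t,\Delta z_t\rangle=B_t\|w_t\|^2/r_t-B_t\|v_t\|^2$. Lemmas 3 and 1(a) therefore give

$$\alpha^x\le\frac{\alpha^{1/3}}\rho\sum\frac{B_t\|w_t\|^2}{(\alpha_t^y)^{1/3}}+O(R)\le\frac3{2\rho}\,\theta^2\alpha+O(R).$$

The same bound holds trivially for $\alpha^y=\theta^3\alpha$, so it holds for $\alpha$. Thus

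$$\theta^2\ge\tfrac23\rho-O(R/\alpha).\tag{9}$$

**Bounding $\theta$ from above.** Smoothness in $x$ and strong concavity in $y$ give

$$f(z_t)+\langle p_t,\Delta x_t\rangle-\tfrac L2\|\Delta x_t\|^2\le f(x_{t+1},y_t)\le f(z_{t+1})-\langle q_{t+1},\Delta y_t\rangle-\tfrac\mu2\|\Delta y_t\|^2 .$$

Adding the same inequality with $z_t$ and $z_{t+1}$ exchanged yields

$$\mu\|\Delta y_t\|^2\le L\|\Delta x_t\|^2-\eta_t^x\langle\Delta p_t,v_t\rangle-\eta_t^y\langle\Delta q_t,w_t\rangle.\tag{10}$$

Since $2\langle\Delta p_t,p_t\rangle=\Delta\|p_t\|^2-\|\Delta p_t\|^2$ and $\|\Delta p_t\|\le L\|\Delta z_t\|$, we have $\langle\Delta p_t,v_t\rangle=\frac12\Delta\|p_t\|^2+O(\delta_t)$. The same holds for $q_t$ and $w_t$. Multiplying (10) by $B_t/(\eta_t^y)^2$ and summing gives

$$\mu\alpha^y\le L\sum r_t^2B_t\|v_t\|^2-\tfrac12\sum r_t\omega_t^y\,\Delta\|p_t\|^2-\tfrac12\sum\omega_t^y\,\Delta\|q_t\|^2+O\Big(\sum\omega_t^y\delta_t\Big).$$

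The weight $r_t\omega_t^y=(\omega_t^y)^2/\omega_t^x$ increases at step $t$ by at most $2(\omega_t^y-\omega_{t-1}^y)$, because $\omega_t^x$ is nondecreasing and at least $\omega_t^y$. Also $\|p_t\|,\|q_t\|\le G$. By Lemmas 1(b) and 3, the last three terms are therefore $O(R)$. By Lemma 1(a),

$$\sum r_t^2B_t\|v_t\|^2\le\rho^2(\alpha^y)^{2/3}\sum\frac{B_t\|v_t\|^2}{(\alpha_t^x)^{2/3}}\le3\rho^2\theta^2\alpha .$$

The hypothesis on $\rho$ is equivalent to $3\kappa\rho^2\le\sqrt{\rho/3}$. Dividing by $\mu\alpha$, we obtain

$$\theta^2\big(\theta-\sqrt{\rho/3}\big)\le O(R/\alpha).\tag{11}$$

**Combining the bounds.** Inequality (9) bounds $R/\alpha$ below by a positive constant when $\theta^2\le\rho/2$, and (11) does so otherwise. This proves (5), and Lemma 2 gives (4). ∎

## C Analysis of Theorem 2

### C.1 Intermediate Lemma of Theorem 2

The next proof derives directly what is usually obtained from the smoothness of $\Phi$ (Nouiehed et al., 2019).

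**Lemma 4.** *Under Assumptions 1–4 and 6, $\alpha\le(\kappa+1)^2\alpha^y+O(R)$.*

*Proof.* Let $y^*=y^*(x_t)$ and $p^*=\nabla_xf(x_t,y^*)$. Since $\nabla_yf(x_t,y^*)=0$, the PL inequality at $(x_t+h,y^*)$ gives, for every $h$,

$$\Phi(x_t+h)\le f(x_t+h,y^*)+\frac{L^2\|h\|^2}{2\mu}\le\Phi(x_t)+\langle p^*,h\rangle+\frac{L(\kappa+1)}2\|h\|^2.\tag{12}$$

The PL inequality at $z_t$ gives

$$\Phi(x_t+h)\ge f(x_t+h,y_t)\ge\Phi(x_t)-\frac{\|q_t\|^2}{2\mu}+\langle p_t,h\rangle-\frac L2\|h\|^2 .$$

Comparing these at $h=(p_t-p^*)/(L(\kappa+2))$ shows that $\|p_t-p^*\|^2\le\kappa(\kappa+2)\|q_t\|^2$. Hence $\|v_t-p^*\|\le(\kappa+1)\|w_t\|+O(\|e_t\|)$.

Now take $h=-\eta_t^xv_t$ in (12), and use $2(\kappa+1)\|v_t\|\|w_t\|\le\|v_t\|^2+(\kappa+1)^2\|w_t\|^2$. This gives

$$\|v_t\|^2\le(\kappa+1)^2\|w_t\|^2-\frac{2\Delta\Phi(x_t)}{\eta_t^x}+O\big(\|v_t\|\|e_t\|+\eta_t^x\|v_t\|^2\big).$$

Multiply by $B_t$ and sum. Lemma 1(a,b) and Cauchy–Schwarz give

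$$\alpha^x\le(\kappa+1)^2\alpha^y+O\big(\omega_n^x+\sqrt{N\alpha}+\alpha^{2/3}\big)=(\kappa+1)^2\alpha^y+O(R).$$

The same bound is trivial for $\alpha^y$. ∎

### C.2 Proof of Theorem 2

Lemma 3 with $\omega=\omega^y$ gives

$$\alpha^y\le\sum r_tB_t\|v_t\|^2+O(R).\tag{13}$$

By Lemma 1(a), the sum is at most $\frac32\rho\,\theta\alpha$. Using also Lemma 4 and the hypothesis $(\kappa+1)^{-2}\ge(3\rho)^{3/2}$, we obtain

$$\theta\big(\theta^2-\tfrac32\rho\big)\le O(R/\alpha),\qquad \theta^3\ge(3\rho)^{3/2}-O(R/\alpha).$$

The first inequality bounds $R/\alpha$ below by a positive constant when $\theta^2\ge2\rho$, and the second does so otherwise. Lemma 2 completes the proof. ∎

## D Analysis of Theorem 3

The rule (6) and the projection only shorten the step in (3). So (7), Lemma 2, and Lemma 3 for $\omega^y$ hold with the same proofs. The primal weight becomes

$$\omega_t^x=\max\{s_t^2\alpha_t,\ s_t\alpha_t^2\}^{1/3}/\gamma,$$

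which is nondecreasing and at most $R/\gamma$. Hence Lemma 4 also holds, and it suffices to show that $\alpha^y=O(R)$.

The new entry in the maximum gives $r_t\le\rho(N/\alpha_t)^{1/3}$. By Lemma 1(a),

$$\sum r_tB_t\|v_t\|^2\le\tfrac32\rho R.\tag{14}$$

In case (a), equations (13) and (14) finish the proof.

In case (b), put $\bar w_t=\Delta y_t/\eta_t^y$. The projection satisfies $\langle w_t-\bar w_t,\,y-y_{t+1}\rangle\le0$ for every $y\in\mathcal Y$. Taking $y=y_t$ gives $\|\bar w_t\|^2\le\langle w_t,\bar w_t\rangle$. Lemma 3 for $\omega^y$ and (14) then give $\sum B_t\|\bar w_t\|^2=O(R)$.

Next take $y=y^*(x_t)$, and write $d_t=y^*(x_t)-y_t$. We obtain $\langle w_t-\bar w_t,d_t\rangle\le\eta_t^y\|w_t\|^2$, so strong concavity gives

$$\mu\|d_t\|^2\le\langle q_t,d_t\rangle\le\big(\|\bar w_t\|+\|e_t\|\big)\|d_t\|+\eta_t^y\|w_t\|^2 .$$

Since $\|w_t\|\le L\|d_t\|+\|e_t\|$, it follows that $\|w_t\|^2=O(\|\bar w_t\|^2+\|e_t\|^2+\eta_t^y\|w_t\|^2)$. Multiplying by $B_t$ and summing gives $\alpha^y=O(R+N+\alpha^{2/3})=O(R)$. ∎

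## E Analysis of Theorem 4

**The assumptions.** The hypothesis gives $k\ge3$ and $\rho k^{4/3}\ge3^{4/3}>4$. The function is $\mu$-strongly concave in $y$, with interior maximizer $e^{ikx}$ and $\Phi\equiv0$. On $\mathbb R\times\mathcal Y$, its gradient is bounded and its Hessian has norm at most $2\mu k^2+\mu k\le\kappa\mu$. Feasibility is checked below.

**The dynamics.** With exact gradients, $u_t=\nabla f(z_t)$ by induction. Put $\zeta_t=y_te^{-ikx_t}$ and $I_t=\operatorname{Im}\zeta_t$. Then

$$v_t=\mu kI_t,\qquad w_t=\mu e^{ikx_t}(1-\zeta_t).$$

Thus $|v_t|\le k|w_t|$, so $\alpha_t\le k^2\alpha_t^y$ and $r_t\ge\rho k^{-2/3}$. Define $\tau_t=\mu k^2\eta_t^x$ and $\nu_t=\mu\eta_t^y$. Since $\tau_t/\nu_t=k^2r_t\ge4$ and $\alpha_1\ge\mu^2$,

$$4\nu_t\le\tau_t\le\tau_1\le\gamma k^2\mu^{1/3}.$$

These quantities are uniformly small when $\mu$ is small. In particular, $y_{t+1}=(1-\nu_t)y_t+\nu_te^{ikx_t}$ stays in the unit disc, so the iterates are feasible and $|\zeta_t|\le1$.

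The update reads $\zeta_{t+1}=\big((1-\nu_t)\zeta_t+\nu_t\big)e^{i\tau_tI_t}$. Taking imaginary parts gives

$$\begin{aligned}I_{t+1}&=(1-\nu_t)I_t\cos(\tau_tI_t)+\big((1-\nu_t)\operatorname{Re}\zeta_t+\nu_t\big)\sin(\tau_tI_t)\\&=I_t\big(1-\nu_t+\tau_t\operatorname{Re}\zeta_t+O(\tau_t^2)\big),\end{aligned}$$

with an absolute implied constant. We have $I_1=1$. For small $\mu$, it follows that $0<I_t\le1$ for all $t$ and

$$\log(I_{t+1}/I_t)\ge\tau_t\big(\operatorname{Re}\zeta_t-\tfrac12\big)\ge\tau_t\big(\tfrac12-|1-\zeta_t|\big).$$

Summing gives, for every $n$,

$$\sum_{t\le n}\tau_t\big(|1-\zeta_t|-\tfrac12\big)\ge0.\tag{15}$$

**Non-convergence.** Suppose that $\limsup_T\frac1T\sum_{t\le T}|1-\zeta_t|<c<\frac12$. Then the partial sums of $|1-\zeta_t|-c$ are bounded above by some $K$. The sequence $\tau_t$ is nonincreasing, so (15) and Lemma 1(c) give

$$\big(\tfrac12-c\big)\sum_{t\le n}\tau_t\le\sum_{t\le n}\tau_t\big(|1-\zeta_t|-c\big)\le K\tau_1 .$$

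However, bounded gradients give $\alpha_t=O(t^{5/3})$. Hence $\tau_t$ is at least a positive multiple of $t^{-5/9}$, and $\sum_t\tau_t$ diverges, a contradiction. Since $\|\nabla_yf(z_t)\|=\mu|1-\zeta_t|$, the theorem follows. ∎
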